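# THE SAMPLE COMPLEXITY OF SELF-CONSISTENT DECISIONS BELOW AND ABOVE CRITICAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score repair computed at a frozen decision can lose feasibility once the decision is recomputed. We ask how many past batches are needed to learn a decision that agrees, on average, with its own recomputation. Abstractly, a learner sees independent random maps in full and must find an $\varepsilon$-fixed point of their mean, a self-map of the unit ball of $\mathbb R^p$. For maps with variance at most one and mean-square Lipschitz constant $\kappa$, and for small $\varepsilon$, we determine the minimax sample size up to absolute constants, outside the window $\kappa-1=\Theta(\varepsilon)$. Below the window it is $\varepsilon^{-2}$ in every dimension. Above it, it is $(1+p\log\kappa)/\varepsilon^{2}$ for every $p\ge2$. For a scalar decision it is $\log\log(16+\kappa)/\varepsilon^{2}$ for all $\kappa$. The lower bounds hold for every learner, with unlimited computation, and are realized by large polyhedral Wasserstein repair systems. The jump to linear dependence on $p$ persists when every sampled map is a $\kappa$-Lipschitz self-map of the ball, although in that subclass our bounds can differ by a factor of order $1/\varepsilon$.

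## 1 INTRODUCTION

A decision can reproduce itself on past data and still be biased on future data. Consider a system that repairs each batch of scores at stored thresholds and then recomputes those thresholds from the result. Anonymous (2026) showed that the resulting shift can invalidate the repair, and proposed self-consistent Wasserstein repair (SCWR), which solves for an equilibrium on each batch. In their experiments, re-solving leaves violations below $10^{-9}$, while repairs frozen at calibration time leave violations above $10^{-3}$. They leave guarantees for broader inductive and multidimensional rules open.

We study the statistical question behind that gap: *how much data does it take to learn a decision that reproduces itself?* A batch with base scores $s$ defines a feedback map $T_s(d)=\Theta(P(s,d))$, which repairs at $d$ and then decides again. From $n$ independent batches we want a decision with small

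$$\operatorname{Res}(d):=\|\mathbb E\,T_s(d)-d\|_2. \tag{1}$$

Brouwer's theorem supplies a solution, and $O(\varepsilon^{-2})$ batches suffice to check a proposed one. The difficulty is to find it. Let $p$ be the dimension of the decision and $\kappa$ the mean-square Lipschitz constant of the feedback. Under the variance and range conditions of Section 3, the number of batches needed for $\operatorname{Res}\le\varepsilon$ is, for small $\varepsilon$,

$$N(p,\kappa,\varepsilon)\asymp\frac1{\varepsilon^2}\times\begin{cases}1,&\kappa\le1+\varepsilon/100,\\ 1+p\log\kappa,&\kappa\ge1+c_1\varepsilon,\ p\ge2,\\ \log\log(16+\kappa),&p=1,\end{cases} \tag{2}$$

where $c_1$ is an absolute constant.

The boundary of the contraction regime is therefore a statistical threshold. At $\kappa=1$ an equilibrium may be arbitrarily ill conditioned, yet self-consistency costs no more than estimating one mean. Increasing $\kappa$ by $c_1\varepsilon$ adds a term $p/\varepsilon$ that no learner can avoid. Under strong feedback, two thresholds are exponentially more expensive than one in their dependence on $\kappa$.

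There are three contributions. The main one is the lower bound, which hides the fixed point from a learner who can inspect every sampled map everywhere. The second is a matching learner in each regime. The third transfers the lower bounds to SCWR systems in which the policy is fixed and only the scores are random.

## 2 RELATED WORK AND POSITIONING

Hirsch et al. (1989) proved exponential *query* lower bounds for Brouwer fixed points by embedding a long path in a vector field. Rubinstein (2016) obtained such embeddings with constant Euclidean accuracy and Lipschitz constant. The closest result to ours is the computational transition of Anagnostides et al. (2026): finding an $\varepsilon$-performatively stable point is PPAD-hard at feedback strength $1+O(\varepsilon)$. These results do not give sample lower bounds in our model, because a deterministic instance is disclosed by a single sample. We borrow the tube profile from the path embeddings. Our use of deleted edges as false endpoints is related to sensitivity arguments for End-of-Line (Göös and Rubinstein, 2018).

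Covering arguments for sample-average approximation (Shapiro et al., 2009), combined with robust means, give $O(p\log(\kappa/\varepsilon)/\varepsilon^2)$ samples for $\kappa\ge1$. Such dimension factors are often avoidable. In stochastic convex optimization they affect empirical minimizers (Feldman, 2016; Carmon et al., 2024) but not the best learner. Stationary points of smooth nonconvex objectives can also be learned without them (Ghadimi and Lan, 2013). For fixed points with fully observed samples, we know of no earlier lower bound against all learners beyond the mean-estimation bound $\varepsilon^{-2}$.

Residual guarantees from $\widetilde O(\varepsilon^{-2})$ samples are known for convex and convex–concave problems (Foster et al., 2019; Chen and Luo, 2024). Our subcritical learner combines the iteration of Halpern (1967), weights of the kind used by Sabach and Shtern (2017), and the recursive estimator of Nguyen et al. (2017). Variance-reduced Halpern iteration appears in Cai et al. (2022), and mildly expansive maps are treated by Diakonikolas (2025). That part of (2) is a log-free refinement of established methods. Chaining, localization, and median-of-means estimation are also standard.

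Table 1: Positioning of the lower bound.

| Result | Resource bounded | Sampled function seen in full | Applies to all algorithms |
|---|---|---|---|
| Brouwer query bounds | evaluations | no | yes |
| Performative PPAD-hardness | time, conditionally | yes | yes |
| Bounds for empirical minimizers | samples | yes | no |
| This paper | samples | yes | yes |

## 3 PROBLEM SETUP

Norms are Euclidean unless marked, $\mathbb B$ is the closed unit ball of $\mathbb R^p$, and $\Pi$ is the projection onto $\mathbb B$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute constants.

### 3.1 Frozen decisions and deployment residuals

In the model of Anonymous (2026), repair is the weighted projection

$$P(s,d)=\arg\min\{\|q-s\|_W^2:\ Cq\le r+Sd\}. \tag{3}$$

The constraints include within-group monotonicity, so the objective is a groupwise squared Wasserstein distance. A continuous policy $\Theta$ turns repaired scores into a decision. Write $c_j(q,d)=C_jq-r_j-S_jd$ for the signed residual of row $j$. We freeze $d\in\mathbb B$ and repair each new batch once.

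**Proposition 1 (Mean deployment residual).** *If the expectations exist, then for every row $j$,*

$$\mathbb E\,c_j\big(P(s,d),T_s(d)\big)\le S_j\big(d-\mathbb E\,T_s(d)\big)\le\|S_j\|\operatorname{Res}(d).$$

*The first inequality is an equality if the row is almost surely active at the frozen repair.*

This is the average of Theorem 1 of Anonymous (2026). It shows that (1) controls the systematic part of the re-decision error.

### 3.2 Feedback classes

Let $T:\mathbb B\to\mathbb R^p$ be any jointly measurable random map. Put $\bar T=\mathbb E\,T$ and $\operatorname{Res}(d)=\|\bar T(d)-d\|$. For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Assumption 1 (Mean-square feedback).** *For all $d,d'\in\mathbb B$,*

$$\bar T(d)\in\mathbb B,\qquad \operatorname{Var}T(d)\le1,\qquad \mathbb E\|T(d)-T(d')\|^2\le\kappa^2\|d-d'\|^2.$$

**Assumption 2 (Almost-sure feedback).** *Almost surely, $T$ is a $\kappa$-Lipschitz map of $\mathbb B$ into itself.*

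Assumption 2 implies Assumption 1. For SCWR with decisions in $\mathbb B$, it holds whenever the certificate $L_PL_\theta$ of Anonymous (2026) is at most $\kappa$ on every batch.

**Definition 1 (Sample complexity).** *A learner observes $n$ independent copies of $T$ as whole functions and returns $\hat d\in\mathbb B$, possibly at random. $N(p,\kappa,\varepsilon)$ is the least $n$ for which some learner achieves $\Pr(\operatorname{Res}(\hat d)\le\varepsilon)\ge2/3$ under every law satisfying Assumption 1. $N_{\rm as}$ is defined in the same way under Assumption 2.*

## 4 THE STATISTICAL COST OF FEEDBACK

**Theorem 1 (Sample complexity).** *There are absolute constants $c_1\ge1$ and $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\kappa>0$:*

*(a) If $\kappa\le1+\varepsilon/100$, then $N\asymp\varepsilon^{-2}$ for every $p\ge1$.*

*(b) If $\kappa\ge1+c_1\varepsilon$ and $p\ge2$, then $N\asymp(1+p\log\kappa)\,\varepsilon^{-2}$.*

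*(c) If $p=1$, then $N\asymp\log\log(16+\kappa)\,\varepsilon^{-2}$.*

The transition does not rely on heavy tails.

**Theorem 2 (Almost-sure feedback).** *Let $\varepsilon\le\varepsilon_0$. Always $\varepsilon^{-2}\lesssim N_{\rm as}\le N$. If $\kappa\ge1+c_1\varepsilon$, then*

$$N_{\rm as}\gtrsim\frac{p(1+\log\kappa)}{\varepsilon}\quad(p\ge2),\qquad N_{\rm as}\gtrsim\frac{\log\log(16+\kappa)}{\varepsilon}\quad(p=1).$$

In particular, $N_{\rm as}\asymp\varepsilon^{-2}$ at $\kappa=1+\varepsilon/100$, while $N_{\rm as}\asymp\varepsilon^{-2}+p/\varepsilon$ at $\kappa=1+c_1\varepsilon$. For fixed $\varepsilon$, the dependence on $p$ and $\kappa$ above the window is also tight.

**Proposition 2 (Realization by Wasserstein repair).** *Each lower bound in Theorems 1 and 2 holds even when $T=T_s$ for one known repair system (3) and the learner observes the base scores $s$. Each coordinate of $\Theta$ can be taken to be the median of a pool of repaired scores. The size of the system depends on $p,\kappa,\varepsilon$.*

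The lower bounds also apply to performative prediction (Perdomo et al., 2020). Let $T(d)$ be an individual's response to the deployed parameter $d$, and use the loss $\frac12\|d-z\|^2$. Retraining is then the map $\bar T$, and the Wasserstein sensitivity is at most $\kappa$. The bounds hold even if each sampled individual discloses their response to every parameter.

## 5 WHY STRONG FEEDBACK DEFEATS EVERY LEARNER

We first hide the zeros of a bounded vector field at constant accuracy. Below, $M\ge3$ is an absolute constant fixed by the construction.

**Definition 2 (Hard family).** *An $(m,\Lambda)$-hard family consists of a known field $\Phi_0:\mathbb B\to\mathbb R^p$, a hidden random index $\omega$, and a random field $\Phi$ with conditional mean $\bar\Phi_\omega$. Both $\omega$ and $\Phi$ take finitely many values, and:*

*(H1) $\Phi_0$ and $\Phi$ are bounded by $M$, are $\Lambda$-Lipschitz, and agree on $\|d\|\ge1/2$.*

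*(H2) $\langle\Phi_0(d),d\rangle\le-\|d\|$ for $\|d\|\ge5/6$.*

*(H3) Every estimator $\hat d$ based on $m$ copies of $\Phi$, independent given $\omega$, satisfies $\Pr(\|\bar\Phi_\omega(\hat d)\|<1/10)\le1/5$.*

**Theorem 3 (Hiding a zero).** *There is an absolute $\Lambda_0\ge M$ such that, for all $\Lambda\ge\Lambda_0$, an $(m,\Lambda)$-hard family exists with $m\gtrsim p\log\Lambda$ if $p=2$ or $p\ge5$, and with $m\gtrsim\log\log\Lambda$ if $p=1$.*

For vector decisions, the mean field encodes a Hamiltonian path with $K=\Lambda^{\Omega(p)}$ edges and is small only near its last vertex. Each sample shows a random half of the edges. Until there are about $\log_2K$ samples, several edges remain unseen. The observed segments can then be reordered freely, so the true end looks like every false one.

For this argument, a sample must be unbiased for the whole field while depending only on the edges it shows. We achieve this by making the field a polynomial of degree at most two in the edge indicators. In the plane, where edges cross, complex multiplication prevents crossings from creating zeros. On the line we use a recursive construction instead.

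The next result supplies the dependence on accuracy and moves the feedback strength down to the critical window.

**Proposition 3 (Dilution).** *Let $\varepsilon\le\varepsilon_0$ and $\kappa\ge1+c_1\varepsilon$. If an $(m,\Lambda_0\kappa)$-hard family with $m\ge1$ exists in dimension $p$, then*

$$N\gtrsim m(1-1/\kappa)/\varepsilon^2,\qquad N_{\rm as}\gtrsim m/\varepsilon.$$

*Both bounds use finitely many maps and remain valid when success is relaxed to $\operatorname{Res}(\hat d)<1.1\varepsilon$.*

## 6 ALGORITHMS AND MATCHING UPPER BOUNDS

### 6.1 Up to critical feedback

Set $t_*=\lceil36/\varepsilon\rceil$, $B=\lceil(114/\varepsilon)^2\rceil$, and $b_t=\lceil Bt^{-3/2}\rceil+1$. Start at $d_0=0$, and let $v_0$ be the average of $B$ samples of $T(0)$. For $t=1,\dots,t_*$, draw $b_t$ fresh maps and compute

$$d_t=\frac{t}{t+2}\,\Pi v_{t-1},\qquad v_t=v_{t-1}+\frac1{b_t}\sum_{i=1}^{b_t}\big(T_{t,i}(d_t)-T_{t,i}(d_{t-1})\big). \tag{4}$$

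**Theorem 4 (Dimension-free learning).** *Under Assumption 1 with $\varepsilon\le1$ and $\kappa\le1+\varepsilon/100$, iteration (4) uses $O(\varepsilon^{-2})$ maps and satisfies $\mathbb E\operatorname{Res}(d_{t_*})\le\varepsilon/3$.*

For SCWR, this requires at most two frozen repairs per historical batch.

### 6.2 Beyond critical feedback

**Theorem 5 (Supercritical learning).** *For $\varepsilon\le1$ and $\kappa\ge1$,*

$$N(p,\kappa,\varepsilon)\lesssim\frac{1+p\log\kappa}{\varepsilon^2}+\frac p\varepsilon,\qquad N(1,\kappa,\varepsilon)\lesssim\frac{\log\log(16+\kappa)}{\varepsilon^2}.$$

The factor $\log\kappa$ vanishes at criticality for the following reason. If $d$ and $d'$ are both nearly fixed, their mean images are nearly as far apart as they are. This uses almost all of the Lipschitz allowance and leaves little variance in $T(d)-T(d')$. Repeatedly discarding points with large residual therefore makes the remaining points easier to compare.

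In one dimension, the learner bisects using one sample throughout and stops as soon as a sign is uncertain. Its queries then follow a sequence determined by the population, so a short union bound suffices. The idea of limiting the possible query sequences also underlies the Ladder (Blum and Hardt, 2015).

## 7 CONCLUSION

Under mean-square Lipschitz feedback and bounded variance, learning a self-consistent decision is as easy as estimating a mean up to critical feedback. Beyond a window of width $O(\varepsilon)$, vector decisions require order $(1+p\log\kappa)/\varepsilon^2$ samples, whatever the solver or equilibrium selection rule. Scalar decisions are an exception, so experiments with one threshold can understate the difficulty of learning several.

## LIMITATIONS

For $p\ge2$, we do not determine $N$ when $\varepsilon/100<\kappa-1<c_1\varepsilon$. Under Assumption 2, the exact dependence on $\varepsilon$ remains open when $\kappa-1\gg\varepsilon$. The supercritical learner takes time exponential in $p$.

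The systems in Proposition 2 are large worst-case constructions. Their $\kappa$ refers to the composite map $T_s$ and may be much smaller than $L_PL_\theta$. A sample is a whole batch, and the lower bounds concern self-consistency, not one-sided feasibility obtained through safety margins.

## REFERENCES

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

Anonymous. Self-consistent Wasserstein repair under decision-dependent constraints. Submission to ICLR 2027, 2026.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

X. Cai, C. Song, C. Guzmán, and J. Diakonikolas. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. In *NeurIPS*, 2022.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

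L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 25, 2024.

J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv preprint, 2025.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. In *FOCS*, 2018.

B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 73, 1967.

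M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4), 2015.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27(2), 2017.

A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming*. SIAM, 2009.

## A COMPLETE PROOFS

### A.1 Proof of Proposition 1

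With $q=P(s,d)$, we have $c_j(q,T_s(d))=c_j(q,d)+S_j(d-T_s(d))$. The first term is nonpositive, and it is zero for an active row. Take expectations and apply Cauchy–Schwarz. □

### A.2 Proofs of Theorems 1 and 2

We deduce both from results proved below.

*Upper bounds.* Theorem 4 and Markov's inequality give (a). Theorem 5 gives (c). It also gives (b), because $\log\kappa\gtrsim\varepsilon$ there. Since Assumption 2 implies Assumption 1, $N_{\rm as}\le N$.

*The baseline lower bound.* Let $T$ be the constant map $\pm e_1$, with mean either $2\varepsilon e_1$ or $-2\varepsilon e_1$. The two sets $\{\operatorname{Res}\le\varepsilon\}$ are disjoint, and the two laws have Kullback–Leibler divergence $O(\varepsilon^2)$. Pinsker's inequality gives $N_{\rm as}\gtrsim\varepsilon^{-2}$.

*The other lower bounds.* Apply Proposition 3 to the families of Theorem 3. For (b), use

$$(1-1/\kappa)\log(\Lambda_0\kappa)\ge(1-1/\kappa)(1+\log\kappa)\ge\log\kappa,$$

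where the last step is equivalent to $1+\log\kappa\le\kappa$. For (c), use Proposition 3 when $\kappa\ge2$ and the baseline otherwise. This is permitted because we choose $c_1\varepsilon_0\le1$.

For $p=3,4$, extend a planar map by $d\mapsto(T(d_1,d_2),0)$. This preserves both assumptions, and the residual of $d$ is at least the planar residual of $(d_1,d_2)$. □

### A.3 Proof of Proposition 2

Each lower bound uses a finite list of Lipschitz maps. We first make them piecewise affine; the constant maps already are.

Extend each map to $\mathbb R^p$ as $T\circ\Pi$, and convolve it with a smooth probability density supported in a ball of radius $\eta$. Both assumptions are preserved, by convexity and Minkowski's inequality. Interpolate on a regular simplicial grid of $[-1,1]^p$. The maps are now smooth, so the interpolation errors tend to zero with the mesh, both uniformly and in Lipschitz seminorm. For a fine enough mesh, multiplying by $1-\eta$ restores the relevant assumption exactly.

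For small $\eta$ and mesh, each mean map changes by less than $0.1\varepsilon$. The relaxed form of Proposition 3 therefore gives the same lower bound for the new maps $T^1,\dots,T^L$, even when the learner sees the index of each sampled map.

Write $T^l_j=(g_{jl}+h_{jl})/2$, where $g_{jl}$ is a maximum and $h_{jl}$ a minimum of finitely many affine functions. Such a decomposition exists. Indeed, a piecewise affine function becomes convex after adding a large multiple of the sum of the distances to all hyperplanes spanned by facets of the grid. Choose $H>\max_{j,l}\sup_{\mathbb B}(|g_{jl}|+|h_{jl}|)$.

Pool $j$ consists of $2L$ equally weighted singleton groups, with constraints

$$q^+_{jl}\ge g_{jl}(d),\qquad q^-_{jl}\le h_{jl}(d)\qquad(l=1,\dots,L).$$

These have the form (3). In batch $l$, set $(s^+_{jl},s^-_{jl})=(-H,H)$, and set $(s^+_{jl'},s^-_{jl'})=(H,-H)$ for $l'\ne l$.

The projection separates across coordinates. It moves pair $l$ to $(g_{jl}(d),h_{jl}(d))$, leaving $L-1$ scores at $H$ and $L-1$ at $-H$. The median, defined as the midpoint of the two middle scores, is $T^l_j(d)$. □

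### A.4 Proof of Theorem 3 for $p=2$ and $p\ge5$

We construct the fields on the ball of radius 6 and evaluate them at $6d$ at the end. The index $\omega$ is a uniformly random directed Hamiltonian path on $\{0,\dots,K\}$ starting at 0. Its edges have distinct tails and distinct heads, and no head is 0.

**Step 1: coordinates.** Define a planar track by $c(t)=(t,0)$ for $t\le0$ and $c(t)=(\sin t,1-\cos t)$ for $t\ge0$. Let $u(t)=c'(t)$, and let $\nu(t)$ be its rotation by $+\pi/2$. For a transverse vector $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{p-2}$, put

$$J_t\xi=(\xi_1\nu(t),\xi'),\qquad X(t,\xi)=(c(t),0)+J_t\xi.$$

We view $u(t)$ as a vector in $\mathbb R^p$, so $J_t$ is an isometry onto $u(t)^\perp$. For $t\ge0$ and $|\xi_1|<1/2$, the point $X(t,\xi)$ determines $\xi$ and the angle $\theta=t\bmod2\pi$. These coordinates are locally Lipschitz with an absolute constant.

**Step 2: lanes.** Each vertex $i$ receives a transverse position $\ell_i$. These positions are at least $8h$ apart, and $\ell_0=0$. Each possible edge $e=(i,j)$ receives a lane $y_e:[0,2\pi+1]\to\mathbb R^{p-1}$, equal to $\ell_i$ on $[0,1]$ and to $\ell_j$ on $[3,2\pi+1]$. All motions below are linear.

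*For $p\ge5$*, let $k=\lfloor(p-3)/2\rfloor\ge p/6$ and $h\le1/16$. Take a maximal $8h$-separated set $\{v_0=0,v_1,\dots,v_K\}$ in the unit ball of $\mathbb R^k$. Comparing volumes gives $K+1\ge(8h)^{-k}$. Set $\ell_i=(0,0,v_i,v_i)$, padded by a zero if necessary. On $[1,2]$, move the second copy of $v_i$ to $v_j$. On $[2,3]$, move the first copy.

*For $p=2$*, let $h=1/(40(K+1))$ and $\ell_i=8hi$. Divide $[1,2]$ into $K+1$ equal slots, indexed by the vertices. During slot $i$, move from $\ell_i$ to $\ell_j+1/5$, and stay still in the other slots. On $[2,3]$, move to $\ell_j$.

For every $t\in[1,2\pi]$, the points $\{y_e(t):e\in\omega\}$ are $8h$-separated, with one exception. When $p=2$ and $1<t<2$, this holds after deleting the one edge that is moving.

**Step 3: the tube profile.** Let $\alpha,\beta,\zeta$ be the piecewise linear functions of $\|\xi\|/h$ with the following values.

| $\Vert\xi\Vert/h$ | 0 | 1 | 2 | $\ge3$ |
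|---|---|---|---|---|
| $\alpha$ | 1 | 0 | −1 | 0 |
| $\beta$ | 0 | 1 | 0 | 0 |
| $\zeta$ | 0 | 0 | 0 | 1 |

Define a constant background $b$ and a perturbation $\psi$ by

$$\begin{aligned}p\ge5:&\quad b=e_3,& b+\psi(t,\xi)&=\alpha u(t)-\beta J_t\xi/\|\xi\|+\zeta e_3,\\ p=2:&\quad b=-e_1,& b+\psi(t,\xi)&=(\alpha-\zeta)e_1-\beta\operatorname{sgn}(\xi)e_2.\end{aligned}$$

The $\beta$ term is zero at $\xi=0$. In both cases $\psi=0$ for $\|\xi\|\ge3h$, and

$$\|b+\psi\|\ge1/\sqrt2. \tag{5}$$

For $p\ge5$, this holds because $\beta\zeta=0$ and $u(t)$ is orthogonal to the other two terms. The squared norm is therefore $\alpha^2+\beta^2+\zeta^2\ge1/2$. For $p=2$, the same formula holds when $\|\xi\|\le2h$, and $\alpha-\zeta=-1$ otherwise.

**Step 4: the inner field.** Define the field of edge $e$ on its tube by

$$\varphi_e\big(X(t,y_e(t)+\xi)\big)=\min\{t,\,1,\,2\pi+1-t\}\,\psi(t,\xi),\qquad0\le t\le2\pi+1,\ \|\xi\|\le3h,$$

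and by zero elsewhere. The tube lies within the coordinate range of Step 1. It does not meet itself, because its initial and final lanes are $8h$ apart. Define the source field by

$$\varphi_*(X(t,\xi))=\min\{1,\,1-t\}\,\psi(t,\xi),\qquad t\le1,\ \|\xi\|\le3h,$$

and by zero elsewhere.

The part $t<0$ of the source tube meets no edge tube. A common point would have negative first coordinate, hence angle in $(\pi,2\pi)$, where every edge lane is some $\ell_j$ with $j\ne0$. For $p\ge5$, the coordinates containing $v_j$ separate the tubes. For $p=2$, the edge tube is within $1-5h$ of the circle's center, while the source tube is at distance at least $1-3h$ from it.

For weights $x_e\in[0,2]$ supported on $\omega$, define on $\|d\|\le3$

$$\Phi_x=b+\varphi_*+\sum_ex_e\varphi_e-\mathbf 1_{\{p=2,\ 1\le\theta\le2\}}\sum_{\{e,e'\}}x_ex_{e'}\varphi_e\varphi_{e'}. \tag{6}$$

The last sum runs over unordered pairs of distinct edges and uses multiplication in $\mathbb C=\mathbb R^2$.

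The sets $U_i=\{X(t,\ell_i+\xi):0\le t\le1,\ \|\xi\|\le3h\}$ are pairwise disjoint. Suppose $x_e=1$ on all of $\omega$, and let $i_*$ be its last vertex. We claim that $\|\Phi_x\|\ge1/2$ outside $U_{i_*}$.

- Outside all tubes, the field is $b$.
- On $U_i$ with $i\ne i_*$, the incoming edge or the source has weight $1-\theta$, and the outgoing edge has weight $\theta$. The field is $b+\psi$.
- At any other point lying in exactly one tube, that tube has weight one, and the field is again $b+\psi$.
- The remaining points have $p=2$ and $1<\theta<2$, and lie in exactly two tubes. There (6) equals $-(b+\varphi_e)(b+\varphi_{e'})$, since $b=-1$.

The claim follows from (5).

**Step 5: the outer field.** All edge tubes lie in $\|d\|<3$. Write $d=d_1e_1+d^\perp$. For $\|d\|\ge3$, evaluate $\alpha,\beta,\zeta$ at $\|d^\perp\|/h$ if $d_1<0$, and set them to $0,0,1$ otherwise. Let $b(d)$ move linearly from $b$ at radius 3 to $-e_1$ at radius 4, and stay constant beyond. Put

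$$G=\alpha e_1-\beta\frac{d^\perp}{\|d^\perp\|}+\zeta b(d),\qquad Q=-\frac{d_1}{\|d\|}e_1-\frac{d^\perp}{\max\{\|d^\perp\|,h\}}.$$

At radius 3, $G$ agrees with (6). Also $\|G\|\ge1/\sqrt2$. Where $\zeta=0$, this follows as in (5). Where $\zeta>0$, $G$ is a convex combination of $-e_1$ and $b$, which are equal or orthonormal.

Set $\Phi_x=(1-\tau)G+\tau Q$, where $\tau$ is $\|d\|-4$ clipped to $[0,1]$. For $\|d\|\ge4$, this has norm at least $1/10$:

- If $\|d^\perp\|<h/2$, the first coordinates of $G$ and $Q$ have the same sign and magnitude at least $1/2$.
- Otherwise, their components orthogonal to $e_1$ are nonpositive multiples of $d^\perp$, so the norm is at least $\tau/2$. Since $\|Q\|\le\sqrt2$, it is also at least $(1-3\tau)/\sqrt2$. One of these two bounds is at least $1/10$.

For $\|d\|\ge5$ the field is $Q$, and $\langle Q,d\rangle\le-\|d\|$. After rescaling, this is (H2).

**Step 6: regularity.** Take $\Phi_0$ to be the field with $x=0$. Every piece above is continuous. In particular, the products in (6) vanish near $\theta=1$ and $\theta=2$, where distinct lanes are separated, except for overlapping ends on the side $\theta<1$; there the indicator is zero.

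Near any point, only a bounded number of pieces are nonzero. The profile is $O(1/h)$-Lipschitz, and the lanes have speed at most 2 for $p\ge5$ and $O(K)$ for $p=2$. Hence the fields are bounded by an absolute $M$, with Lipschitz constant $O(1/h)$ for $p\ge5$ and $O(K^2)$ for $p=2$.

For $\Lambda\ge\Lambda_0$, choose $h\asymp1/\Lambda$ in the first case and $K\asymp\sqrt\Lambda$ in the second. If $\Lambda_0$ is large enough, (H1) holds, $K\ge100$, and $\log K\gtrsim p\log\Lambda$.

**Step 7: hiding the last vertex.** To sample $\Phi$, show each edge of $\omega$ independently with probability $1/2$. Set $x_e=2$ on shown edges and $x_e=0$ otherwise. Since (6) is multi-affine in $x$, its mean is the field with $x_e=1$ on $\omega$. Thus $\|\bar\Phi_\omega\|<1/10$ is possible only on $U_{i_*}$.

Give the estimator the $m$ sets of shown edges, which determine the sampled fields. Every Hamiltonian path from 0 containing these sets gives them the same likelihood, $2^{-mK}$. If $Z$ edges were never shown, the shown edges partition the vertices into $Z+1$ directed segments. The compatible paths are exactly the orderings of the $Z$ segments not containing 0. Hence $i_*$ can be guessed with conditional probability at most $1/\max\{Z,1\}$.

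Since $Z\sim\operatorname{Bin}(K,2^{-m})$,

$$\mathbb E\frac1{\max\{Z,1\}}\le\mathbb E\frac2{Z+1}\le\frac{2^{m+1}}{K+1}.$$

Taking $m=\lfloor\log_2(K/10)\rfloor\gtrsim p\log\Lambda$ proves (H3). □

### A.5 Proof of Theorem 3 for $p=1$

We recursively define an index $\omega$ of depth $k$ and a random function $Y_\omega$ on $[-1,1]$, with conditional mean $F_\omega$. At depth 0, $Y(d)=F(d)=-d$.

At depth $k$, the index consists of a uniform side $\sigma\in\{1,3\}$ and three indices $\omega_1,\omega_2,\omega_3$ of depth $k-1$, all independent. To sample $Y_\omega$, draw independent functions $Y_1,Y_2,Y_3$ for these indices, with means $F_1,F_2,F_3$, and toss a fair coin. Place the following functions, affinely reparametrized, on the three thirds of $[-1,1]$:

$$\begin{array}{ll}\text{heads:}&(Y_1,\ -Y_2,\ Y_3),\\ \text{tails},\ \sigma=1:&(Y_1,\ F_2-2,\ -F_3-2),\\ \text{tails},\ \sigma=3:&(2-F_1,\ F_2+2,\ Y_3).\end{array}$$

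By induction, every realization is continuous, equals $1$ at $-1$ and $-1$ at $1$, is bounded by 3, and is $3^k$-Lipschitz. Its mean is $(F_1,-1,-1)$ if $\sigma=1$ and $(1,1,F_3)$ if $\sigma=3$. Thus $|F_\omega|\le1$ everywhere, and $|F_\omega|=1$ outside one of the $2^k$ disjoint Cantor intervals of depth $k$. Call that interval $I(\omega)$.

For $m$ samples, define an enlarged observation recursively. It always contains the $m$ top-level coins. If all are heads, it also contains the enlarged observations of the three children. Otherwise it contains $\sigma$, the enlarged observation of child $\sigma$, and the indices and samples of the other two children. In both cases it determines the sampled functions.

Let $R_k$ be the sum of the squared posterior probabilities of the possible values of $I(\omega)$. If all coins are heads, $\sigma$ is still uniform and independent of the children. Then $R_k=(R^{(1)}_{k-1}+R^{(3)}_{k-1})/4$. Otherwise $R_k=R^{(\sigma)}_{k-1}$. The coins are independent of the children and $R_0=1$, so

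$$\mathbb ER_k=(1-2^{-m-1})^k.$$

Any guess of $I(\omega)$ succeeds with probability at most $\mathbb E\sqrt{R_k}\le\exp(-k2^{-m-2})$. For $m=\lfloor\log_2(k/8)\rfloor$, this is at most $e^{-2}<1/5$.

Let $\Phi_0(d)$ be $-2d$ clipped to $[-1,1]$. Set $\Phi(d)=Y_\omega(2d)$ for $|d|\le1/2$ and $\Phi=\Phi_0$ elsewhere. With $k=\lfloor\log_3(\Lambda/2)\rfloor$ and $\Lambda_0$ large enough, (H1)–(H3) hold and $m\gtrsim\log\log\Lambda$. □

### A.6 Proof of Proposition 3

Put $a=11\varepsilon$, $g=1-1/\kappa$, $\Lambda=\Lambda_0\kappa$, and $c_1=1200\Lambda_0$. Choose $\varepsilon_0$ so that $c_1\varepsilon_0\le1$ and $22\varepsilon_0M^2\le1$. Then

$$g\ge c_1\varepsilon/2\ge54a\Lambda_0. \tag{7}$$

By (H2), for $\|d\|\ge5/6$ and $0\le a'\le2a$,

$$\|d+a'\Phi_0(d)\|^2\le\|d\|^2-2a'\|d\|+a'^2M^2\le\|d\|^2. \tag{8}$$

Let $I$ be an independent Bernoulli variable with mean $\lambda$.

*Mean-square feedback.* Take $\lambda=8a^2\Lambda_0^2/g$, which is at most one by (7), and set

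$$T(d)=d+a\Phi_0(d)+\frac{aI}\lambda\big(\Phi(d)-\Phi_0(d)\big).$$

Given $\omega$, the mean is $d+a\bar\Phi_\omega(d)$. It lies in $\mathbb B$, by (8) when $\|d\|\ge5/6$ and by $aM\le1/54$ otherwise. The variance is at most $4a^2M^2/\lambda\le1$. Splitting an increment into its mean and fluctuation bounds the squared Lipschitz constant by

$$(1+a\Lambda)^2+\frac{4a^2\Lambda^2}\lambda=\kappa^2\big[(1-g+a\Lambda_0)^2+g/2\big]\le\kappa^2\big[(1-g/2)^2+g/2\big]\le\kappa^2.$$

So Assumption 1 holds for every $\omega$.

*Almost-sure feedback.* Take $\lambda=2a\Lambda_0\le1/27$. Let $\chi$ be the radial function that equals 1 up to radius $5/6$, equals 0 beyond $11/12$, and is linear in between. Set

$$T(d)=\begin{cases}\dfrac{\Phi(d)-\Phi_0(d)}{2\Lambda_0},&I=1,\\[2mm] d+\dfrac{\lambda\chi(d)d+a\Phi_0(d)}{1-\lambda},&I=0.\end{cases}$$

The first map is $\kappa$-Lipschitz and bounded by one. The second has Lipschitz constant at most

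$$1+2(13\lambda+a\Lambda)\le1+54a\Lambda_0\kappa\le1+g\kappa=\kappa.$$

It moves points by less than $1/12$, and (8) applies beyond radius $11/12$. It is therefore a self-map, and Assumption 2 holds.

The mean displacement is $a\bar\Phi_\omega(d)-\lambda(1-\chi(d))d$. This equals $a\bar\Phi_\omega(d)$ for $\|d\|\le5/6$, and has norm at least $a$ elsewhere by (H2).

*Simulation.* In both constructions, $\operatorname{Res}(d)<1.1\varepsilon$ implies $\|\bar\Phi_\omega(d)\|<1/10$. A sample with $I=0$ is a known map. If $n\le m/(5\lambda)$, Markov's inequality shows that at most $m$ samples have $I=1$, except with probability $1/5$. Outside that event, the learner can be simulated from $m$ copies of $\Phi$. By (H3), it succeeds with probability at most $2/5$. Substituting the two values of $\lambda$ proves the claim. □

### A.7 Proof of Theorem 4

We may assume $\kappa=1+\gamma$ with $0\le\gamma\le\varepsilon/100$, so $\gamma t_*\le1/2$. Define $d_{t_*+1}$ by the first formula in (4). Put

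$$a_t^2=\mathbb E\|d_t-d_{t-1}\|^2,\qquad w_t^2=\mathbb E\|v_t-v_{t-1}\|^2.$$

Let $V_t$ be the expected conditional variance of $T(d_t)-T(d_{t-1})$ for a fresh map. Averaging $b_t\ge2$ increments removes at least half of this variance, so

$$w_t^2\le\kappa^2a_t^2-V_t/2. \tag{9}$$

Since $\Pi$ is nonexpansive and bounded by one,

$$a_{t+1}\le\frac t{t+2}w_t+\frac2{(t+2)(t+3)}. \tag{10}$$

We claim that $a_t\le4/(t+1)$ for $t\le t_*+1$. Indeed $a_1\le1/3$, and (9)–(10) give inductively

$$(t+2)a_{t+1}\le\frac{4\kappa t}{t+1}+\frac2{t+3}\le\frac{4t+2}{t+1}+\frac2{t+1}=4.$$

By (10), $w_t\ge(a_{t+1}-2/t^2)_+$, and hence $w_t^2\ge a_{t+1}^2-16/t^3$. Also $(\kappa^2-1)a_t^2\le3\gamma\cdot16/t^2\le24/t^3$. Substituting in (9) gives

$$V_t\le2(a_t^2-a_{t+1}^2)+80/t^3.$$

Summation by parts, using $t^{3/2}-(t-1)^{3/2}\le\frac32\sqrt t$, yields

$$\sum_{t\le t_*}t^{3/2}V_t\le(48+80)\sum_{t\ge1}t^{-3/2}\le335.$$

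The errors $v_t-\bar T(d_t)$ form a martingale. Therefore

$$\mathbb E\|v_{t_*}-\bar T(d_{t_*})\|^2\le\frac1B+\sum_{t\le t_*}\frac{V_t}{b_t}\le\frac{336}B.$$

Because $\bar T(d_t)\in\mathbb B$,

$$\operatorname{Res}(d_t)\le\|v_t-\bar T(d_t)\|+\|\Pi v_t-d_{t+1}\|+\|d_{t+1}-d_t\|.$$

At $t=t_*$, the expectation is at most $19/\sqrt B+6/t_*\le\varepsilon/3$. The number of maps is $B+\sum_tb_t\le4B+2t_*=O(\varepsilon^{-2})$. □

### A.8 Proof of Theorem 5

We use the following form of the geometric median-of-means bound (Minsker, 2015). There is an absolute $c_2$ such that, for $z\ge1$ and $n\ge c_2z$, an estimator based on $n$ independent copies of $Y\in\mathbb R^p$ has error at most $c_2\sqrt{z\operatorname{Var}Y/n}$ with probability at least $1-e^{-z}$.

**Lemma 1 (Uniform estimation).** *Suppose Assumption 1 holds. Let $A\subset\mathbb B$ be finite and nonempty, with $0<R\le4/\kappa$, $0<\rho\le2$, $\rho\le v\le28$, and $z\ge1$. Suppose*

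$$\operatorname{Var}(T(d)-T(d'))\le v\|d-d'\|/R\qquad\text{for }d,d'\in A,\ \|d-d'\|\le R.$$

*Let $D_0\subset A$ be maximal with pairwise distances greater than $R$, and put $H=\log|D_0|$. Then $O(z(1+H+pv)/\rho^2)$ samples suffice to estimate $\bar T$ within $\rho/8$ throughout $A$, with probability at least $1-e^{-z}$.*

*Proof.* Extend $D_0$ to nested maximal subsets $D_k\subset A$ with pairwise distances greater than $R2^{-k}$, for $k\le k_*=\lceil\log_2(64/\rho)\rceil$. Comparing volumes gives $|D_k|\le e^H(1+2^{k+1})^p$. For $k\ge1$, link each point of $D_k$ to a point of $D_{k-1}$ within distance $R2^{1-k}$.

Using the same samples throughout, estimate $\bar T$ on $D_0$ and its increment along every link. At level $k$, use confidence parameter $z_k=z+k+1+\log|D_k|$. The total failure probability is at most $e^{-z}$. On success, the error accumulated along any chain is at most a constant times

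$$\sqrt{z_0/n}+\sum_{k\ge1}\sqrt{v2^{-k}z_k/n}\ \lesssim\ \sqrt{z(1+H+pv)/n}.$$

For the stated sample size this is at most $\rho/16$. Replacing a point of $A$ by a nearest point of $D_{k_*}$ costs at most $\kappa R2^{-k_*}\le\rho/16$ more. Finally, $z_k\lesssim z(1+H+p)/\rho$ and $v\ge\rho$, so the requirement $n\ge c_2z_k$ is met. □

**The case $\kappa\ge2$.** Let $A$ be a finite $\varepsilon/(4\kappa)$-net of $\mathbb B$. The residual is $(1+\kappa)$-Lipschitz and vanishes somewhere by Brouwer's theorem. Thus some point of $A$ has residual at most $\varepsilon/2$.

Apply Lemma 1 with $R=2/\kappa$, $v=4$, $\rho=\varepsilon$, and $z=3$. Here $H\le p\log(1+\kappa)$, so it uses $O(p\log\kappa/\varepsilon^2)$ samples. On success, a minimizer of the estimated residual has true residual at most $3\varepsilon/4$.

**The case $\kappa=1+\gamma\le2$.** Suppose $d,d'$ have residual at most $\rho$, and let $\delta=\|d-d'\|\le2$. Then $\|\bar T(d)-\bar T(d')\|\ge(\delta-2\rho)_+$, so

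$$\operatorname{Var}(T(d)-T(d'))\le\kappa^2\delta^2-(\delta-2\rho)_+^2\le(6\gamma+4\rho)\delta. \tag{11}$$

Let $A_0$ be a finite $\varepsilon/24$-net of $\mathbb B$. It contains a point $d^\circ$ with residual at most $\varepsilon/8$. Put $\rho_j=2^{1-j}$, and let $j_*$ be the first index with $\rho_{j_*}\le\varepsilon$. We maintain sets $A_j\ni d^\circ$ on which the residual is at most $\rho_j$. This holds for $j=0$.

At stage $j<j_*$, apply Lemma 1 to $A_j$ with fresh samples and

$$R=2,\qquad H=0,\qquad\rho=\rho_j,\qquad v=12\gamma+8\rho_j,\qquad z=j_*-j+1.$$

Its variance condition follows from (11). Let $A_{j+1}$ consist of the points of $A_j$ with estimated residual at most $\rho_j/4$. On success, $d^\circ$ is kept, and every kept point has residual at most $3\rho_j/8\le\rho_{j+1}$.

The total failure probability is at most $\sum_{i\ge2}e^{-i}<1/3$. Return any point of $A_{j_*}$. Since $\rho_j\ge2^{j_*-j-1}\varepsilon$, the number of samples is at most a constant times

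$$\sum_{j<j_*}(j_*-j+1)\left(\frac{1+p\gamma}{\rho_j^2}+\frac p{\rho_j}\right)\lesssim\frac{1+p\gamma}{\varepsilon^2}+\frac p\varepsilon.$$

As $\gamma\le2\log\kappa$, the first bound follows.

**The scalar bound.** The classes grow with $\kappa$, so we may assume $\kappa\ge2$. The function $f(d)=\bar T(d)-d$ satisfies $f(-1)\ge0\ge f(1)$. Consider $k=\lceil\log_2\kappa\rceil$ steps of exact bisection, keeping the right half when $f$ is nonnegative at the midpoint. These $k$ midpoints are deterministic. The final interval has length at most $2/\kappa$ and contains a zero of $f$.

From one sample of size $O(\log(10k)/\varepsilon^2)$, form a median-of-means estimate $\hat f$ at every point. With probability at least $0.9$, it is accurate to $\varepsilon/2$ at all $k$ deterministic midpoints.

The learner bisects using $\hat f$, but returns the current midpoint if $|\hat f|\le\varepsilon/2$ there. On the accuracy event, each step that does not stop uses the correct sign. The learner therefore follows the exact bisection, and any returned midpoint has residual at most $\varepsilon$.

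If it reaches the final interval, it applies the procedure for $\kappa\ge2$ to a net of that interval, using fresh samples. Now $H=0$, so this costs $O(\varepsilon^{-2})$ samples. The overall failure probability is at most $0.1+e^{-3}<1/3$. □
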